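# Minimax portfolio selection in polynomial time for exchangeable markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can an investor who is limited to polynomial time learn the best constant rebalanced portfolio as quickly as one with unlimited computing power? For $k$ assets and $T$ rounds, the minimax regret is $\frac{k-1}{2}\log(T/k)$ to leading order. It is attained by the Dirichlet(1/2) universal portfolio, for which no efficient implementation is known. The best guarantee for an efficient strategy has been twice as large, even for independent and identically distributed (iid) returns. We close this gap for iid markets and, more generally, for arbitrary returns that arrive in random order. Our strategy is deterministic, solves only convex programs and does not need to know the horizon. Its expected regret has the minimax leading term, uniformly in the number of assets and without any bound on the returns. As an application, we obtain an efficient predictor with optimal leading redundancy for possibly misspecified mixtures of known densities.

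## 1 Introduction

Universal portfolios were introduced by Cover [3], who averaged all constant rebalanced portfolios under the uniform prior. Cover and Ordentlich [4] found that the Dirichlet(1/2) prior halves the worst-case regret, and this is optimal to leading order [13]. Kalai and Vempala [10] then made the uniform version computable in polynomial time. Their method relies on log-concavity and does not cover the Dirichlet(1/2) version. This left the question of whether the smaller regret can be had in polynomial time.

In this note, we answer the question affirmatively for exchangeable markets. We construct a polynomial-time strategy with expected regret at most

$$\left(\frac12+O\left(\frac1{\log\log(T/k)}\right)\right)(k-1)\log\frac Tk ,$$

where the implied constant is absolute. No strategy can improve on the constant $1/2$, even for iid returns. The uniformity in $k$ is essential, because for fixed $k$ the Dirichlet(1/2) portfolio can itself be computed in polynomial time. Our bound applies as soon as $T$ is a large constant multiple of $k$. We do not claim it for adversarially ordered returns.

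Section 2 describes the problem, the earlier approaches and the strategy. Section 3 contains the main theorem and its proof. In Section 4, we apply the theorem to prediction with mixtures. In Section 5, we show that no log-concave prior achieves the same bound. Section 6 gives our conclusions.

## 2 A clipped maximum likelihood strategy

Let $\Delta$ be the probability simplex in $\mathbb R^k$, $k\ge2$. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

**Assumption 1.** The return vectors $x_1,\dots,x_T$ take values in $[0,\infty)^k\setminus\{0\}$. Their joint distribution is invariant under permutations.

This covers every iid market and every fixed list of returns presented in uniformly random order. A strategy selects $b_t\in\Delta$ on the basis of $x_1,\dots,x_{t-1}$. Its regret against the best portfolio in hindsight is

$$\mathrm{Reg}_T=\max_{\theta\in\Delta}\sum_{t=1}^T\log\langle\theta,x_t\rangle-\sum_{t=1}^T\log\langle b_t,x_t\rangle .$$

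**Problem.** *Find a polynomial-time strategy with $\mathrm E[\mathrm{Reg}_T]\le(\frac12+o(1))(k-1)\log(T/k)$ as $T/k\to\infty$, uniformly over $k$ and all markets satisfying Assumption 1.*

The closest earlier approaches are the following.

- **Bayesian averaging.** For $T\ge k$, the Dirichlet(1/2) prior gives regret $\frac{k-1}2\log(T/k)+O(k)$, but the recursion in [4] has cost of order $T^{k-1}$. The uniform prior is tractable [10] and gives $(k-1)\log(T/k)+O(k)$. It reaches the constant $1/2$ on regular markets with an interior optimum [3], but not uniformly over iid markets (see Section 5).
- **Barrier methods.** These are faster, but have larger regret bounds [9, 12, 17]. For instance, the bound in [9] is $30(k-1)\log(T+16k)$. The recent paper [18] obtains $O(k\log T)$ with a cost per round that is independent of $T$.
- **Mixture density estimation.** In [2], the optimal Kullback-Leibler rate $k/n$ is established for well-specified mixtures of arbitrary densities. That result is up to constant factors.

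As far as we know, no polynomial-time strategy was previously shown to have a leading constant below $1$ uniformly over iid markets.

Our strategy uses as a pilot the add-one maximum likelihood portfolio

$$\pi_n=\arg\max_{\theta\in\Delta}\left\{\sum_{s=1}^n\log\langle\theta,x_s\rangle+\sum_{i=1}^k\log\theta_i\right\},\qquad n\ge0.$$

This is the log-barrier rule discussed in [15]. Define

$$B_j=4\lceil j^{1/12}\rceil,\qquad n_1=k,\qquad n_{j+1}=B_jn_j .$$

Epoch $j$ consists of the rounds $2n_j<t\le 2n_{j+1}$. By convention, the $M$-th largest entry of a list with fewer than $M$ entries is $0$.

**The strategy.** For $t\le2k$, play $b_t=\pi_{t-1}$. In epoch $j$, write $n=n_j$ and $B=B_j$, and proceed as follows.

- **Thresholds.** For each asset $i$, let $q_{j,i}$ be the $B^7$-th largest of the numbers $x_{s,i}/\langle\pi_n,x_s\rangle$, $n<s\le2n$. Put
$$\tau_{j,i}=1+2B^2q_{j,i},\qquad w_{j,i}=\max_{l\le j}B_l^5\tau_{l,i},\qquad R_j(\theta)=\sum_{i=1}^k\left(\sqrt{w_{j,i}\theta_i}-1\right)^2 .$$
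- **Clipping.** After each round $t$ of the epoch, record
$$y_{t,i}=\left(1-\frac1B\right)\min\left\{\frac{x_{t,i}}{\langle\pi_n,x_t\rangle},\ \tau_{j,i}\right\}+\frac1B,\qquad \ell_t(\theta)=-\log\langle\theta,y_t\rangle .$$
These records are never revised. Set $F_t=R_j+\sum_{2k<s\le t}\ell_s$.
- **Warm-up rounds.** For $2n<t\le3n$, play $b_t=\pi_n$.
- **Main rounds.** For $t>3n$, let $\theta_t$ minimise $F_{t-1}$ over $\Delta$, and play $b_t=(1-1/B)\theta_t+\pi_n/B$.

Clipping and the penalty $R_j$ ensure that no single observation has much influence. Each main round then costs about half a leverage score, which produces the constant $1/2$. The main work is to show that the total price of these two devices is of lower order, although the returns may have arbitrarily heavy tails.

Several ingredients are borrowed. Leave-one-out arguments with leverage scores appear in [7, 11], clipping at thresholds learned from the past in [6], and square-root regularisation in [1]. Online convex optimisation in random order is studied in [8].

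## 3 The minimax property

We first determine the effect of removing one observation.

**Lemma 1.** *Let $y_1,\dots,y_m\in[0,\infty)^k\setminus\{0\}$ and $F(\theta)=\Psi(\theta)-\sum_{u=1}^m\log\langle\theta,y_u\rangle$. Let $\hat\theta$ minimise $F$ over $\Delta$, and let $\theta^s$ be the minimiser when the term $u=s$ is omitted.*

*a) If $\Psi(\theta)=-\sum_i\log\theta_i$, then the numbers $d_s=\log\big(\langle\hat\theta,y_s\rangle/\langle\theta^s,y_s\rangle\big)$ satisfy $0\le d_s\le\log3$ and $\sum_sd_s\le12k$.*

*b) Suppose that $B\ge4$ and $1/B\le y_{u,i}\le w_i/B^5$ for all $u,i$. Let $\Psi(\theta)=\sum_i(\sqrt{w_i\theta_i}-1)^2+\Psi_0(\theta)$, with $\Psi_0$ convex and continuously differentiable near $\Delta$. Then, with $\kappa=(B+1)/(B-1)$,*

$$\sum_{s=1}^m\big(F(\theta^s)-F(\hat\theta)\big)\le\kappa^4\,\frac{k-1}2 .$$

*Proof.* In both cases $\Psi$ is strictly convex with infinite slope at the boundary. Hence the minimisers are unique and have positive coordinates.

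Fix $s$, and put $v=\theta^s-\hat\theta$ and $a_u=\langle v,y_u\rangle/\langle\hat\theta,y_u\rangle>-1$. The vector $a$ lies in the image of $\{v:\sum_iv_i=0\}$ under a linear map that does not depend on $s$. Let $h_1,\dots,h_m$ be the diagonal entries of the orthogonal projection onto this image. Then

$$a_s^2\le h_s\|a\|_2^2,\qquad \sum_sh_s\le k-1. \tag{1}$$

Stationarity at the two minimisers gives

$$\langle\nabla\Psi(\hat\theta),v\rangle=\sum_ua_u,\qquad \langle\nabla\Psi(\theta^s),v\rangle=\sum_{u\ne s}\frac{a_u}{1+a_u}. \tag{2}$$

Write $D=\langle\nabla\Psi(\theta^s)-\nabla\Psi(\hat\theta),v\rangle\ge0$. Subtracting the two equations, we obtain

$$D+\sum_{u\ne s}\frac{a_u^2}{1+a_u}=-a_s\in[0,1). \tag{3}$$

For a), put $\rho_i=\theta^s_i/\hat\theta_i$. Then $D=\sum_i(\rho_i-1)^2/\rho_i<1$, so every $\rho_i$ lies in $[1/3,3]$. The same holds for $1+a_u$, which is a convex combination of the $\rho_i$. Now (3) gives $\|a\|_2^2\le3|a_s|+a_s^2\le4|a_s|$, and (1) gives $|a_s|\le4h_s$. Therefore $d_s=-\log(1+a_s)$ lies in $[0,\log3]$ and is at most $3|a_s|\le12h_s$.

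For b), put $\sigma=\theta^s+\hat\theta$. By the convexity of $\Psi_0$,

$$1>D\ge\sum_i\frac{\sqrt{w_i}\,v_i^2}{\sqrt{\theta^s_i\hat\theta_i}\,\big(\sqrt{\theta^s_i}+\sqrt{\hat\theta_i}\big)}\ge\sum_i\frac{\sqrt{w_i}\,v_i^2}{\sigma_i^{3/2}} .$$

The Cauchy-Schwarz inequality and the bounds on $y_u$ imply, for every $u$,

$$\langle v,y_u\rangle^2\le\sum_i\frac{y_{u,i}^2\sigma_i^{3/2}}{\sqrt{w_i}}\le B^{-5/2}\langle\sigma,y_u\rangle^{3/2}\le B^{-2}\langle\sigma,y_u\rangle^2 .$$

Thus $|a_u|\le(2+a_u)/B$, that is, $1/\kappa\le1+a_u\le\kappa$. In this range,

$$\log(1+a_u)-\frac{a_u}{1+a_u}=\int_0^{a_u}\frac{z\,dz}{(1+z)^2}\ge\frac{a_u^2}{2\kappa^2}.$$

Using the convexity of $\Psi$, then (2) and (1), we find

$$\begin{aligned}
F(\theta^s)-F(\hat\theta)&\le\langle\nabla\Psi(\theta^s),v\rangle-\sum_u\log(1+a_u)\\
&=-\frac{a_s}{1+a_s}-\sum_u\left(\log(1+a_u)-\frac{a_u}{1+a_u}\right)\\
&\le\kappa\sqrt{h_s}\,\|a\|_2-\frac{\|a\|_2^2}{2\kappa^2}\le\frac{\kappa^4h_s}2 .
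\end{aligned}$$

Summation over $s$ proves b). ∎

For the upper bound we may condition on the unordered list of returns. We then have a fixed list in uniformly random order, and we fix a best portfolio $\theta^*$ for it. Neither the strategy nor the regret changes when a return vector is multiplied by a positive number. Hence we may assume $\langle\theta^*,x_t\rangle=1$ for all $t$. First-order optimality of $\theta^*$ then reads

$$\sum_{t=1}^T\langle\theta,x_t\rangle\le T\qquad\text{for all }\theta\in\Delta. \tag{4}$$

This is the Kuhn-Tucker condition for log-optimal portfolios [5, Chapter 16]. For interior $\theta^*$ it amounts to the exact fit property of [14, Theorem 1 a)]: the normalised returns are densities whose $\theta^*$-mixture is the empirical distribution. The associated conditional class probabilities are

$$p_{t,i}=\theta_i^*x_{t,i}\in[0,1],\qquad\sum_ip_{t,i}=1. \tag{5}$$

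Their boundedness will take the place of a bound on the returns.

The next lemma controls the pilot. Let $\chi(r)=r\,\mathbf 1\{r>6\}+\mathbf 1\{r<1/2\}$.

**Lemma 2.** *With the normalisation above, let $0\le n<t\le T$, $m=n+1$ and $r=1/\langle\pi_n,x_t\rangle$.*

*a) $\mathrm E[\log r]\le\min\{13k/m,\ \log(3+3k/m)\}$.*

*b) If $2n<T$, then $G_m=\max_{\theta\in\Delta}\sum_{s\le m}\log\langle\theta,x_s\rangle$ satisfies $\mathrm E[G_m]\le14k$.*

*c) If $2n<T$, then $\mathrm E[\chi(r)]\le Ck/m$.*

*Proof.* The stationarity equations for $\pi_m$ are $\sum_{s\le m}x_{s,i}/\langle\pi_m,x_s\rangle+1/\pi_{m,i}=m+k$. Therefore

$$\pi_{m,i}\ge\frac1{m+k},\qquad\sum_{s\le m}\frac{\langle\theta,x_s\rangle}{\langle\pi_m,x_s\rangle}\le m+k\quad(\theta\in\Delta). \tag{6}$$

Put $\hat r_s=1/\langle\pi_m,x_s\rangle$. The choice $\theta=\theta^*$ shows that $\sum_{s\le m}\hat r_s\le m+k$. Apply Lemma 1 a) to $x_1,\dots,x_m$. By exchangeability, each $\hat r_se^{d_s}$ has the distribution of $r$. Claim a) follows from the bounds on $d_s$ and from $\sum_s\log\hat r_s\le m\log(1+k/m)$.

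For b), use $z\ge2-1/z$ and (6), with $n$ in place of $m$, to obtain $\sum_{s\le n}\langle\pi_n,x_s\rangle\ge n-k$. By (4), this gives $\sum_{s>n}\langle\pi_n,x_s\rangle\le T-n+k$. Consequently,

$$\mathrm E[-\log r]\le\mathrm E[1/r]-1\le\frac k{T-n}\le\frac km .$$

On the other hand, (6) and Lemma 1 a) imply

$$G_m\le k-\sum_s\log\hat r_s\le13k-\sum_s\log(\hat r_se^{d_s}).$$

Taking expectations proves b).

For c), let $\varphi(z)=z-1-\log z\ge0$. Then $\sum_s\varphi(\hat r_s)\le k+G_m$. Since $1\le e^{d_s}\le3$, we have $\chi(\hat r_se^{d_s})\le C\varphi(\hat r_s)$. Now b) implies c). ∎

With these preparations we can solve the problem of Section 2. Part c) of the following theorem is the classical horse race bound (compare [13]), which we include in a form that is uniform in $k$.

**Theorem 1.** *Let $k\ge2$, $T\ge8k$ and $\lambda=\log(T/k)$.*

*a) Under Assumption 1, the strategy of Section 2 satisfies*

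$$\mathrm E[\mathrm{Reg}_T]\le\frac{k-1}2\,\lambda+Ck\,\frac{\lambda}{\log\lambda}.$$

*b) For rational returns, the same bound holds for a deterministic finite-precision implementation. Its running time in round $t$ is polynomial in $k$, $t$ and the bit length of the past returns.*

*c) For every strategy there is an iid market with $\mathrm E[\mathrm{Reg}_T]\ge\frac{k-1}2\lambda-k$.*

*Proof.* We start with a). Let $J$ be the epoch that contains round $T$. Then $T>2n_J\ge k\,((J-1)!)^{1/12}$, and hence

$$J\le\frac{C\lambda}{\log\lambda},\qquad B_J^{12}\le CJ. \tag{7}$$

It is therefore enough to prove the bound $\frac{k-1}2\lambda+CkJ$.

With our normalisation, $\mathrm{Reg}_T=-\sum_t\log\langle b_t,x_t\rangle$. By Lemma 2 a), the first $2k$ rounds contribute in expectation at most $2k\log3+\log\binom{3k}k\le5k$.

When dealing with an epoch $j\le J$, we write $n=n_j$, $B=B_j$ and $r^j_s=1/\langle\pi_n,x_s\rangle$ for $s>n$. For a round $t$ belonging to epoch $j$, we abbreviate $r_t=r^j_t$. Since $2n<T$, all parts of Lemma 2 are available.

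*Step 1: decomposition of the regret.* By the definition of $y_t$,

$$\langle\theta,y_t\rangle\le r_t\,\big\langle(1-1/B)\theta+\pi_n/B,\ x_t\big\rangle\qquad(\theta\in\Delta). \tag{8}$$

Put $F_{2k}=0$ and $\Phi_t=\min_\Delta F_t$. In a main round, let $S_t=F_t(\theta_t)-\Phi_t$. Then (8) gives

$$-\log\langle b_t,x_t\rangle\le\log r_t+\ell_t(\theta_t)=\log r_t+\Phi_t-\Phi_{t-1}+S_t .$$

In a warm-up round, $-\log\langle b_t,x_t\rangle=\log r_t$. Let $W_j$ be the set of warm-up rounds of epoch $j$ up to time $T$, and define

$$V_j=k+\sum_{t\in W_j}\log r_t+\max_{\theta\in\Delta}\sum_{t\in W_j}\log\langle\theta,x_t\rangle .$$

For $z'\ge z\ge0$ we have $(z'-1)^2\ge(z-1)^2-1$. As $w_{j,i}$ is non-decreasing in $j$, it follows that $R_j\ge R_{j-1}-k$, where $R_0=0$. Together with (8), this shows that the increment of $\Phi$ over $W_j$ is at least $-V_j$.

We sum over all epochs and use $\Phi_T\le F_T(\theta^*)$ to obtain

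$$-\sum_{t>2k}\log\langle b_t,x_t\rangle\le\sum_{t\text{ main}}S_t+\sum_{j\le J}V_j+R_J(\theta^*)+\sum_{t>2k}H_t, \tag{9}$$

where $H_t=\log\big(r_t/\langle\theta^*,y_t\rangle\big)$. Since $|W_j|\le n_j$, exchangeability and Lemma 2 a), b) give $\mathrm E[V_j]\le28k$. The next three steps deal with the remaining terms of (9).

*Step 2: the leading term.* Let $t$ be a main round of epoch $j$, and condition on $x_1,\dots,x_{2n}$. This fixes $\Psi=R_j+\sum_{2k<s\le2n}\ell_s$. The vectors $y_{2n+1},\dots,y_t$ are conditionally exchangeable and satisfy $1/B\le y_{s,i}\le\tau_{j,i}\le w_{j,i}/B^5$. Lemma 1 b) therefore yields

$$\mathrm E[S_t]\le\left(\frac{B+1}{B-1}\right)^4\frac{k-1}{2(t-2n)} .$$

Let $T_j=\min\{T,2n_{j+1}\}$. The sum of $1/(t-2n)$ over the main rounds of the epoch is at most $\log2+\log\frac{T_j}{2n}\le\log(2B)$. Moreover, $\big(\frac{B+1}{B-1}\big)^4\le1+C/B$. The terms $\log\frac{T_j}{2n_j}$ add up to $\log\frac T{2k}$, so

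$$\sum_{t\text{ main}}\mathrm E[S_t]\le\frac{k-1}2\lambda+CkJ. \tag{10}$$

*Step 3: the price of the penalty.* The number $\theta^*_iq_{j,i}$ is the $B^7$-th largest of the products $r^j_sp_{s,i}$, $n<s\le2n$. If it exceeds $6$, then by (5) the $B^7$ largest products all have $r^j_s>6$. Hence

$$\theta^*_iq_{j,i}\le6+B^{-7}\sum_{n<s\le2n}\chi(r^j_s)\,p_{s,i}.$$

By the definition of $w_{J,i}$, this implies

$$\theta^*_iw_{J,i}\le13B_J^7+2\sum_{j\le J}\ \sum_{n_j<s\le2n_j}\chi(r^j_s)\,p_{s,i}.$$

We have $R_J(\theta^*)\le k+\sum_i\theta_i^*w_{J,i}$. Thus (5), Lemma 2 c) and (7) give

$$\mathrm E[R_J(\theta^*)]\le CkJ. \tag{11}$$

*Step 4: the price of clipping.* Let $t$ belong to epoch $j$, and put

$$c_t=\sum_i(r_tp_{t,i}-\theta^*_i\tau_{j,i})_+\le r_t .$$

Then $\langle\theta^*,y_t\rangle=(1-1/B)(r_t-c_t)+1/B\ge1/B$. It follows that

$$r_t^{1-1/B}\le(1-1/B)r_t+1/B\le\langle\theta^*,y_t\rangle(1+Bc_t).$$

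Thus $H_t\le B^{-1}\log r_t+\log(1+Bc_t)$. If $r_t>B^2$, then $\log(1+Bc_t)\le\log(1+r_t^{3/2})\le3\sqrt{r_t}\le3r_t/B$. Consequently,

$$H_t\le\frac{\log r_t+3\chi(r_t)}B+B\,c_t\,\mathbf 1\{r_t\le B^2\}. \tag{12}$$

The epoch has at most $2Bn$ rounds. By Lemma 2, the first term in (12) therefore contributes at most $Ck$ per epoch in expectation.

For the second term, let $A=\{n+1,\dots,2n\}\cup\{t\}$. Let $\gamma_i$ be twice the $(B^7+1)$-th largest of the products $r^j_sp_{s,i}$, $s\in A$. Since $A$ adds only one index to the sample that defines $q_{j,i}$, we have $\theta_i^*\tau_{j,i}\ge B^2\gamma_i$. The pilot does not depend on the observations indexed by $A$, and $\gamma_i$ is a symmetric function of them. Hence

$$\mathrm E\big[c_t\mathbf 1\{r_t\le B^2\}\big]\le\frac1{n+1}\,\mathrm E\left[\sum_i\sum_{s\in A}(r^j_sp_{s,i}-B^2\gamma_i)_+\,\mathbf 1\{r^j_s\le B^2\}\right]. \tag{13}$$

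Put $M_j=B^7+B^{11}$. Let $P_{j,i}$ be the largest and $P'_{j,i}$ the $M_j$-th largest of the numbers $p_{s,i}$, $s\in A$. Their distribution does not depend on $t$. For each $i$, at most $B^7$ terms of the inner sum in (13) are non-zero. Each of them is at most

$$B^2(P_{j,i}-\gamma_i)_+\le B^2\left(P_{j,i}-P'_{j,i}+P'_{j,i}\mathbf 1\{P'_{j,i}>\gamma_i\}\right).$$

Suppose that $P'_{j,i}>\gamma_i$. Then at least $M_j$ indices $s\in A$ have $p_{s,i}\ge P'_{j,i}$. Those among them with $r^j_s\ge1/2$ satisfy $r^j_sp_{s,i}>\gamma_i/2$, so there are at most $B^7$ such indices. At least $B^{11}$ therefore have $r_s^j<1/2$. This proves

$$P'_{j,i}\mathbf 1\{P'_{j,i}>\gamma_i\}\le B^{-11}\sum_{s\in A}\chi(r^j_s)\,p_{s,i}.$$

We insert these bounds into (13), multiply by $B$ and sum over the at most $2Bn$ rounds of the epoch. By (5) and Lemma 2 c),

$$\sum_{t\text{ in epoch }j}\mathrm E[H_t]\le Ck+2B_j^{11}\sum_i\mathrm E[P_{j,i}-P'_{j,i}]. \tag{14}$$

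It remains to show that, for each asset, the differences in (14) have a small sum over all epochs. Fix $i$. For $\xi\in[0,1]$, let $N_j(\xi)$ be the number of $s\in A$ with $p_{s,i}>\xi$. By (5),

$$\mathrm E[P_{j,i}-P'_{j,i}]=\int_0^1\mathrm P[1\le N_j(\xi)<M_j]\,d\xi .$$

The variable $N_j(\xi)$ is hypergeometric. Its mean is $\mu_j=(n_j+1)\,\#\{s\le T:p_{s,i}>\xi\}/T$, and its variance is at most $\mu_j$. Observe that $\mu_{j+1}\ge2\mu_j$. We distinguish three ranges of epochs.

- If $\mu_j\le1$, the probability is at most $\mu_j$. These terms sum to at most $2$.
- There are at most $1+\log_2(2M_J)$ epochs with $1<\mu_j<2M_J$.
- If $\mu_j\ge2M_J$, Chebyshev's inequality bounds the probability by $4/\mu_j$. These terms sum to at most $1$.

It follows that $\sum_{j\le J}\mathrm E[P_{j,i}-P'_{j,i}]\le C\log B_J$. By (14) and (7),

$$\sum_{t>2k}\mathrm E[H_t]\le CkJ+CkB_J^{11}\log B_J\le CkJ. \tag{15}$$

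Combining (9), (10), (11) and (15) proves a).

For b), replace $\pi_n$ by a rational portfolio, computed from $x_1,\dots,x_n$, whose coordinates are correct up to factors $\exp(\pm\frac1{10(n+1)})$. This adds at most $1/(10m)$ to the bound in Lemma 2 a). It changes only the constant in Lemma 2 c), because $\chi(r)\le C\varphi(z)$ whenever $0.9z\le r\le3.4z$. Lemma 2 b) does not involve the pilot. Steps 1 to 4 therefore remain valid with other absolute constants.

By (6), the numbers $\tau_{j,i}$ and $w_{j,i}$ are polynomially bounded in $k$ and $t$. They and the vectors $y_t$ can be computed exactly. Replace $\theta_t$ by a rational portfolio at $\ell_1$-distance at most $t^{-2}/(B\max_i\tau_{j,i})$. This changes $\ell_t(\theta_t)$ by at most $t^{-2}$, and it does not affect any later objective function.

Both minimisation problems are strongly convex on $\Delta$ with modulus at least $1/2$. By (6), the pilot problem may be restricted to $\theta_i\ge1/(n+k)$. Inverse polynomial accuracy in the objective values is thus sufficient, and the ellipsoid method achieves it in polynomial time.

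For c), draw $\theta$ uniformly from $\Delta$. Given $\theta$, let the returns be independent and equal to the unit vector $e_i$ with probability $\theta_i$. A sequence with counts $m_1,\dots,m_k$ then has probability

$$\binom{T+k-1}{k-1}^{-1}\,\frac{\prod_im_i!}{T!}.$$

The final wealth of any strategy sums to one over these sequences. By Gibbs' inequality, its expected regret is at least

$$\log\binom{T+k-1}{k-1}+\mathrm E\left[\log\left(\frac{T!}{T^T}\prod_i\frac{m_i^{m_i}}{m_i!}\right)\right].$$

The first term is at least $(k-1)\log(1+T/k)$. For the second, use $T!\ge\sqrt T(T/e)^T$, $m!\le e\sqrt{m+1}\,(m/e)^m$ and the concavity of the logarithm. This gives the lower bound $\frac12\log T-k-\frac k2\log(1+T/k)$. Since $T\ge1+T/k$, the total is at least $\frac{k-1}2\lambda-k$. Some value of $\theta$ attains at least this average. ∎

**Remark 1.**

a) By Theorem 1, for every $\varepsilon>0$ there is a number $K(\varepsilon)$ with the following property. Whenever $T\ge K(\varepsilon)k$, one and the same polynomial-time strategy is within a factor $1+\varepsilon$ of the minimax expected regret. This holds both for the class of iid markets and for the class of exchangeable markets.

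b) The initial capital may be split equally between our strategy and that of [9]. At an additional regret of $\log2$, the combination retains Theorem 1 a) and also has regret $O(k\log(T+k))$ on every individual sequence.

## 4 Application to prediction with mixtures

Predicting with a mixture of known densities is a portfolio problem in which the likelihoods play the role of returns.

**Assumption 2.** The functions $f_1,\dots,f_k$ are known probability densities with respect to a common measure, and $f_\theta=\sum_i\theta_if_i$. The observations $X_1,X_2,\dots$ are iid with an unknown density $g$. The Kullback-Leibler divergence $\mathrm{KL}(g\,\|\,f_\theta)$ is finite for some $\theta\in\Delta$.

The density $g$ need not be a mixture of the $f_i$. The components may have different supports or unbounded ratios, and they may be linearly dependent.

**Corollary 1.** *Under Assumption 2, run the strategy on $x_t=(f_1(X_t),\dots,f_k(X_t))$. Then, for $T\ge8k$ and $\lambda=\log(T/k)$,*

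$$\sum_{t=1}^T\mathrm E\big[\mathrm{KL}(g\,\|\,f_{b_t})\big]\le T\inf_{\theta\in\Delta}\mathrm{KL}(g\,\|\,f_\theta)+\frac{k-1}2\lambda+Ck\frac\lambda{\log\lambda}.$$

*Proof.* The vectors $x_t$ are iid and almost surely non-zero. Fix $\theta$ with finite divergence. Since $b_t$ is independent of $X_t$,

$$\mathrm E\big[\mathrm{KL}(g\,\|\,f_{b_t})\big]-\mathrm{KL}(g\,\|\,f_\theta)=\mathrm E\left[\log\frac{\langle\theta,x_t\rangle}{\langle b_t,x_t\rangle}\right].$$

The sum of the right-hand sides is at most $\mathrm E[\mathrm{Reg}_T]$, so Theorem 1 a) applies. ∎

The predictor is always a member of the mixture family, and it needs only the ratios of the densities at the observed points. The coefficient $\frac{k-1}2$ cannot be reduced in general. Indeed, components with disjoint supports give the multinomial model, whose minimax redundancy has this coefficient [16].

## 5 Comparison with log-concave priors

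One might hope to obtain Theorem 1 by applying log-concave sampling, as in [10], to a better prior. This fails already for constant markets.

**Proposition 1.** *Let $U$ be the uniform distribution on $\Delta$ and $f$ a log-concave probability density with respect to $U$, which may depend on $T\ge k$. For some $i$, the universal portfolio with prior $f$ has regret at least $(k-1)\log(T/k)-2k$ on the market $x_1=\dots=x_T=e_i$.*

*Proof.* Suppose that every corner $\{\theta_i\ge3/4\}$ contains a point with $f>2^k$. By log-concavity, $f>2^k$ on the convex hull of these $k$ points. The $U$-measure of the hull is the absolute determinant of a stochastic matrix with diagonal entries at least $3/4$. By Gershgorin's theorem, this is at least $2^{-k}$, which contradicts $\int f\,dU=1$.

Hence $f\le2^k$ on some corner $i$. On the corresponding market, the best portfolio has wealth $1$. The universal portfolio has wealth

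$$\int\theta_i^Tf\,dU\le\left(\frac34\right)^T+2^k\binom{T+k-1}{k-1}^{-1}\le(4^k+2^k)\left(\frac kT\right)^{k-1}.$$

The claim follows from $4^k+2^k\le e^{2k}$. ∎

## 6 Conclusions

We have shown that, in iid and randomly ordered markets, the restriction to polynomial time costs nothing at leading order. A clipped and penalised maximum likelihood strategy attains the leading term $\frac{k-1}2\log(T/k)$ of the Dirichlet(1/2) universal portfolio. In the worst case over the same markets, every log-concave prior incurs twice that amount. The result carries over to prediction with arbitrary, possibly misspecified, mixtures of known densities.

The bound is in expectation, and its proof depends on exchangeability. Its relative error decays slowly and its constants are large, so the strategy is not meant for practical use in its present form. We do not know whether a polynomial-time strategy can reduce the remainder to $O(k)$ for exchangeable markets.
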